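\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Sh}{\mathcal{S}}
\newcommand{\Q}{\mathrm{Q}}
\DeclareMathOperator{\dist}{dist}
\newcommand{\eproof}{\hfill Q.E.D.\par\medskip}

\begin{document}

\title{A short proof of local exponential stability for
formations of manipulator end-effectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the main stability theorem of Wu, Jayawardhana,
Garcia de Marina and Xu. It states that virtual springs and joint damping
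make an infinitesimally and minimally rigid formation of end-effectors
locally exponentially stable, for fully actuated manipulators with known
parameters that start away from kinematic singularities. The proof uses the
physical energy and one integration of the equation of motion. A single
inequality then yields both the decay and the avoidance of singularities.
All positive gains are allowed. On a compact set of initial postures, one
bound on the initial energy serves all gains above any fixed positive level.
The same argument gives a corrected version of their adaptive theorem, for
sufficiently large damping and for initial errors that are small depending
on the gains.
\end{abstract}

\begin{IEEEkeywords}
Formation control, manipulators, exponential stability.
\end{IEEEkeywords}

\section{Introduction}

This paper concerns the stability of a group of manipulators whose
end-effectors must hold a given shape, for instance in order to carry a
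common load. Wu, Jayawardhana, Garcia de Marina and Xu \cite{Wu} connect
neighboring end-effectors by virtual springs, damp the joints and cancel
gravity. Their main theorem \cite[Theorem~3.1]{Wu} states that, with known
parameters and large gains, this makes an infinitesimally and minimally
rigid shape locally exponentially stable away from kinematic singularities.

Any proof has two difficulties to overcome. The dampers act on the
velocity, so the energy balance does not show that the shape error decays.
Moreover, the desired postures form a continuum, so a small energy does not
by itself prevent the arms from sliding into a singularity. In \cite{Wu},
the energy is modified by a cross term. The new function and its derivative
are made definite by conditions on the gains, and the distance to the
singularities is then taken sufficiently large. The related results in
\cite{WuCDC,Peng} use LaSalle's principle or Barbalat's lemma. They give no
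rate, and they assume that the Jacobian has full rank around the whole
desired set.

The same difficulties occur for redundant arms \cite{Arimoto} and for the
heavy-ball equation. For the latter, the established methods are a modified
energy \cite{BBJ,AGV} and a local analysis transverse to the manifold of
minima \cite{KW,FY}. Transverse linearization is also used for
single-integrator formations \cite{GdM}.

Our main result is a proof of \cite[Theorem~3.1]{Wu} that neither modifies
the energy nor linearizes. If the joints travel only a short distance
during a time window, then the spring force must be small. Hence the energy
left at the end of the window is bounded by a multiple of the squared
distance traveled. The energy dissipated is at least another multiple of
it. Together, these two facts give geometric decay and a bound on the total
distance traveled.

The ingredients have precedents. Comparing energy and dissipation over time
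windows is Nakao's method \cite{Nakao}. Cabot, Engler and Gadat \cite{CEG}
bound the gradient on an interval on which the velocity is small, and
Lemma~\ref{lem} is an integral estimate of that kind. The induction that
confines the trajectory is modeled on the analysis of descent methods in
\cite{ABS}. Our contribution is to combine them on windows whose length
matches the stiffness of the springs, which makes the argument short and
uniform in the gains.

As a second application, we treat the adaptive controller of
\cite[Theorem~4.1]{Wu}. That statement fails in general if the steady state
of the integrator is fixed in advance. We prove a corrected version for
sufficiently large damping, in a neighborhood that depends on the gains.

Section~\ref{sec-form} fixes the model. Section~\ref{sec-grad} contains the
whole proof of the main theorem. Section~\ref{sec-robust} treats uncertain
parameters, Section~\ref{sec-disc} compares the proofs, and
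Section~\ref{sec-con} concludes.

\section{Preliminaries and Problem Formulation}\label{sec-form}

\textit{Notation.} We write $\|\cdot\|$ for the Euclidean norm and its
operator norm, and $\overline B=B\otimes I_m$. Dropping the index of an
agent or an edge means stacking vectors, or forming a block diagonal
matrix.

\subsection{Manipulator dynamics and kinematics}

There are $N$ fully actuated manipulators, with joint positions
$q_i\in\R^n$ and end-effector positions $x_i\in\R^m$, where $m\in\{2,3\}$
and $m\le n$. With $\xi=\dot q$, the stacked model is
\begin{equation}\label{model}
\begin{gathered}
H(q)\dot\xi+C(q,\xi)\xi+G(q)=u,\\
x=h(q)+x_0,\qquad J(q)=\partial h/\partial q .
\end{gathered}
\end{equation}
All functions are smooth, and they are $2\pi$-periodic in the angle of each
revolute joint. As in \cite{Wu}, we assume the following.
\begin{itemize}
\item[\textbf{P1}] $H$ is symmetric, and
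$c_{\min}I\le H(q)\le c_{\max}I$ for constants $c_{\min},c_{\max}>0$.
\item[\textbf{P2}] $\dot H=C+C^T$ along every motion.
\end{itemize}
We call $q$ a \emph{posture}. The singular postures form the set
$\Q=\{q:\det(JJ^T)=0\}$, and the working space is
$\mathcal W=\{x(q):q\notin\Q\}$.

\subsection{Formation graph}

Let $\G$ be a connected undirected graph on the end-effectors, with
incidence matrix $B$. The relative positions $z_k$ along its edges are the
blocks of $z=\overline B^Tx$. Let $D_z$ be the block diagonal matrix with
blocks $z_k$. Given a reference configuration $x^*$ with
$z^*=\overline B^Tx^*$, define the error $e$ and the gradient
$\widehat e=\nabla_x\frac12\|e\|^2$ by
\begin{align*}
e_k&=\|z_k\|^2-\|z_k^*\|^2, & \widehat e&=2\overline BD_ze
 &&\text{(distance-based)},\\
e_k&=z_k-z_k^*, & \widehat e&=\overline Be
 &&\text{(displacement-based)}.
\end{align*}
The desired shape $\Sh$ is the orbit of $x^*$ under translations and
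rotations in the first case, and under translations in the second. In the
second case, connectedness shows that $e=0$ if and only if $x\in\Sh$.

The framework $(\G,x)$ is \emph{infinitesimally rigid} if the kernel of
$D_z^T\overline B^T$ contains only velocities of rigid motions. It is
\emph{infinitesimally and minimally rigid} if, in addition, the rows of this
matrix are independent, that is, $\overline BD_z$ is injective. The
following classical fact, also used in \cite{Wu}, serves only to identify
the zeros of $e$ near $\Sh$.

\begin{fact}[Asimow and Roth \cite{AR}]\label{fact}
If $(\G,x^*)$ is infinitesimally rigid, then there is $\nu>0$ such that
$e=0$ and $\dist(x,\Sh)\le\nu$ imply $x\in\Sh$.
\end{fact}

\subsection{End-effector formation control problem}

\begin{problem}\label{prob}
Find a distributed control law such that
$x(t)\to\Sh_W:=\Sh\cap\mathcal W$ and $\xi(t)\to0$ whenever the arms start
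near the desired shape, with small velocity and away from $\Q$.
\end{problem}

The initial postures will range over a set $\K$ of the following kind.

\begin{assumption}\label{ass}
The set $\K$ is disjoint from $\Q$ and is compact, where revolute angles
may be taken modulo $2\pi$. In the distance-based case, $(\G,x(q))$ is
infinitesimally and minimally rigid for every $q$ in
$\K_0:=\{q\in\K:e(q)=0\}$.
\end{assumption}

If $\K_0$ is empty, no posture in $\K$ has a small error and there is
nothing to prove. We therefore take $\K_0$ nonempty.

\section{Gradient-based Control}\label{sec-grad}

\subsection{Virtual springs and joint damping}\label{sec-springs}

Put $g(q)=J^T\widehat e=\nabla_q\frac12\|e\|^2$. The controller of
\cite{Wu}, with scalar gains $K_P,K_D>0$, is
\begin{equation}\label{law}
u=-K_Pg(q)-K_D\xi+G(q).
\end{equation}
We measure the state by the square root of twice its energy,
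\[
Y=\big(K_P\|e\|^2+\xi^TH\xi\big)^{1/2}.
\]
By \textbf{P2}, the closed loop satisfies the momentum and energy balances
\begin{align}
\tfrac{d}{dt}(H\xi)&=-K_Pg+(C^T-K_DI)\xi,\label{momentum}\\
\tfrac{d}{dt}Y^2&=-2K_D\|\xi\|^2.\label{energy}
\end{align}

Assumption~\ref{ass} provides three constants $\delta$, $M$, $\sigma$ that
do not depend on the gains. In the distance-based case,
$g=2J^T\overline BD_ze$, and $J^T\overline BD_z$ is injective at each point
of $\K_0$. In the displacement-based case, $g=J^T\overline Be$, and $e$ lies
in the range of $\overline B^T$, on which $J^T\overline B$ is injective for
$q\notin\Q$. Injectivity is an open condition. Hence, for a small
$\delta>0$, the compact set
\[
\Omega=\{q:\dist(q,\K_0)\le2\delta\}
\]
is disjoint from $\Q$, and there is $M\ge1$ such that
\begin{equation}\label{M}
\|e\|\le M\|g\|,\qquad
\|H\|,\ \|C\|,\ \|\partial g/\partial q\|\le M
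\end{equation}
whenever $q\in\Omega$ and $\xi^TH\xi\le1$. If $x(\K_0)\subset\Sh$, we also
take $\delta$ so small that every zero of $e$ in $\Omega$ has $x\in\Sh$,
using Fact~\ref{fact} in the distance-based case. Finally, compactness of
$\K$ gives $\sigma>0$ such that
\begin{equation}\label{sigma}
q\in\K,\ \|e(q)\|\le\sigma\quad\Longrightarrow\quad\dist(q,\K_0)\le\delta .
\end{equation}

\subsection{An estimate from the joint velocity}

Set
\[
\omega=\sqrt{K_P},\qquad b=3M^2(1+K_D+\omega).
\]

\begin{lemma}\label{lem}
Let a solution of \eqref{model}, \eqref{law} satisfy $q\in\Omega$ and
$Y\le1$ on a closed interval $\I$ of length $2/\omega$. Let
$\ell=\int_\I\|\xi\|\,dt$ be the distance traveled by the joints. Then
$\min_\I Y\le b\ell$.
\end{lemma}

\textit{Proof:}
The tent function $\varphi(t)=\omega\dist(t,\partial\I)$ vanishes at the
ends of $\I$. It satisfies $0\le\varphi\le1$, $|\dot\varphi|=\omega$ almost
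everywhere, and $\int_\I\varphi\,dt=1/\omega$. Multiply \eqref{momentum} by
$\varphi$ and integrate by parts:
\begin{equation}\label{impulse}
\omega^2\!\int_\I\varphi g\,dt
=\int_\I\big[\dot\varphi H+\varphi(C^T-K_DI)\big]\xi\,dt .
\end{equation}
By \eqref{M}, the right side has norm at most $(\omega M+M+K_D)\ell$. Any
two values of $g$ on $\I$ differ by at most $M\ell$, so the left side is
within $\omega M\ell$ of $\omega g(q(s))$ for every $s\in\I$. Thus
\begin{equation}\label{force}
\omega\|g(q(s))\|\le(2\omega M+M+K_D)\ell,\qquad s\in\I .
\end{equation}
Choose $s$ where $\|\xi\|$ is smallest, so that $\|\xi(s)\|\le\omega\ell/2$.
Then
\[
Y(s)\le M\omega\|g(q(s))\|+\sqrt M\,\|\xi(s)\|\le b\ell .
\]
\eproof

\subsection{Closed-loop system}

\begin{theorem}\label{thm}
Consider the manipulators \eqref{model} with the control law \eqref{law},
under \textbf{P1}, \textbf{P2} and Assumption~\ref{ass}. For every
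$\kappa>0$ there is $\rho>0$ such that, for all $K_P,K_D\ge\kappa$, every
solution with $q(0)\in\K$ and $Y(0)\le\rho$ exists for all $t\ge0$, remains
in the singularity-free set $\Omega$, and satisfies
\begin{align}
Y(t)&\le\frac43\,Y(0)\exp\Big(-\frac{K_PK_D}{8b^2}\,t\Big),\label{decay}\\
\int_0^\infty\|\xi\|\,dt&\le\frac{3b}{K_D\omega}\,Y(0).\label{length}
\end{align}
Moreover, $q(t)$ converges to a posture $q_\infty\notin\Q$ with
$e(q_\infty)=0$. If $x(\K_0)\subset\Sh$, then $x(q_\infty)\in\Sh_W$.
\end{theorem}

\textit{Proof of Theorem~\ref{thm}:}
Put $\theta=K_D\omega/(3b)$. Then $\theta\le b/3$, and $\theta$ increases
with each gain. Let $\theta_\kappa$ be its value at $K_P=K_D=\kappa$, and
take
\[
\rho=\min\{1,\ \sigma\sqrt\kappa,\ \delta\theta_\kappa\}.
\]
By \eqref{energy}, $Y$ is nonincreasing. So $Y\le1$, the velocity is bounded
by \textbf{P1}, and the solution exists for all $t\ge0$. Since
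$\|e(0)\|\le\sigma$ and $Y(0)/\theta\le\delta$, \eqref{sigma} shows that $q$
stays in $\Omega$ as long as it has traveled at most $Y(0)/\theta$.

Let $t_j=2j/\omega$ and $Y_j=Y(t_j)$. Let $L_j=\int_0^{t_j}\|\xi\|\,dt$ and
$\ell_j=L_{j+1}-L_j$. By \eqref{energy} and the Cauchy--Schwarz inequality,
\begin{equation}\label{loss}
Y_j^2-Y_{j+1}^2\ge K_D\omega\,\ell_j^2=3b\theta\,\ell_j^2 .
\end{equation}
We prove by induction that
\begin{equation}\label{budget}
Y_j+\theta L_j\le Y_0 .
\end{equation}
This is clear for $j=0$. Assume it for $j$. Since \eqref{loss} gives
$\theta\ell_j\le Y_j$, we have $\theta L_{j+1}\le Y_0$, so $q\in\Omega$ up
to time $t_{j+1}$. Lemma~\ref{lem} now gives $Y_{j+1}\le b\ell_j$, and
therefore
\begin{equation}\label{key}
(Y_{j+1}+\theta\ell_j)^2\le Y_{j+1}^2+3b\theta\,\ell_j^2\le Y_j^2 .
\end{equation}
This proves \eqref{budget} for $j+1$. Hence $q$ never leaves $\Omega$, and
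\eqref{length} holds.

Inserting $\ell_j\ge Y_{j+1}/b$ in \eqref{key} gives
$(1+\theta/b)Y_{j+1}\le Y_j$, so
\[
Y(t)\le(1+\theta/b)^{1-\omega t/2}\,Y_0 .
\]
This implies \eqref{decay}, because $\ln(1+y)\ge3y/4$ for $0\le y\le1/3$.
By \eqref{length}, $q(t)$ has a limit in $\Omega$, and by \eqref{decay} the
error vanishes there. The last assertion follows from the choice of
$\delta$.
\eproof

We now recover the formulation of \cite[Theorem~3.1]{Wu}. Four of the five
constants whose existence is asserted there can be prescribed freely.

\begin{corollary}\label{cor}
Let the joints be revolute, let \textbf{P1} and \textbf{P2} hold, and fix any
$K_{P,\min},K_{D,\min},\alpha,\epsilon>0$. There is $r>0$ such that the
following hold for all $K_P>K_{P,\min}$, all $K_D>K_{D,\min}$, and all
initial states with $\dist(q(0),\Q)>\epsilon$ and
\[
\frac{K_P+2\alpha K_D}{4}\|e(0)\|^2
+\frac{c_{\min}+c_{\max}}{4}\|\xi(0)\|^2\le r .
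\]
\begin{enumerate}
\item In the distance-based case, suppose that the framework is
infinitesimally and minimally rigid at every nonsingular posture with $e=0$.
Then the arms avoid $\Q$ and \eqref{decay} holds, so $(e,\xi)=(0,0)$ is
exponentially stable.
\item Suppose only that $(\G,x^*)$ is infinitesimally and minimally rigid.
Then the same holds when $\dist(x(0),\Sh)\le\nu$, and $x(t)$ converges to a
point of $\Sh_W$. Thus \eqref{law} solves Problem~\ref{prob}.
\item In the displacement-based case, all these conclusions hold for every
connected graph, with no further condition on $x(0)$.
\end{enumerate}
\end{corollary}

\textit{Proof:}
Apply Theorem~\ref{thm} with $\kappa=\min\{K_{P,\min},K_{D,\min}\}$ and
$\K=\{q:\dist(q,\Q)\ge\epsilon\}$, which is compact modulo $2\pi$. For
item~2, intersect $\K$ with $\{q:\dist(x(q),\Sh)\le\nu\}$, so that
$x(\K_0)\subset\Sh$ by Fact~\ref{fact}. The initial condition implies
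$Y(0)^2\le4r$, so $r=\rho^2/4$ suffices.
\eproof

\begin{remark}
Item~1 is the form in which rigidity is used in \cite{Wu}, where
$D_z^T\overline B^T\overline BD_z$ is taken to be positive definite whenever
$\|e\|$ is small. The condition on $x(0)$ in item~2 is the requirement of
Problem~\ref{prob} that the arms start near the desired shape. Smallness of
$e$ cannot replace it, since a reachable mirror image of $x^*$, at rest, is
an equilibrium with $e=0$.
\end{remark}

\begin{remark}
The proof in \cite{Wu} uses bounds that are uniform over all admissible
postures. For revolute joints they follow from compactness. For prismatic
joints of unbounded range they are an assumption, and this case is covered
as well. Suppose that \eqref{M} holds with
$\Omega=\{q:\dist(q,\Q)\ge\epsilon/2,\ \|e\|\le\sigma\}$, and put
$\delta=\epsilon/2$. Since $\|e(t)\|\le Y(0)/\omega\le\sigma$, a solution
with $\dist(q(0),\Q)>\epsilon$ stays in $\Omega$ while it has traveled at
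most $\delta$. The proof of \eqref{decay} and \eqref{length} uses nothing
else about $\Omega$.
\end{remark}

\section{Control with Parameter Uncertainties}\label{sec-robust}

This section is not needed for the main theorem. We add the linear
parametrization assumed in \cite{Wu}.
\begin{itemize}
\item[\textbf{P3}] $J^T(q)y=Z(q,y)a$ for all $y$, where $a$ is a constant
unknown vector and the known matrix $Z$ is smooth and linear in $y$.
\end{itemize}
With $Z=Z(q,\widehat e)$, the adaptive controller of \cite{Wu} is
\begin{equation}\label{adaptive}
\begin{aligned}
u&=-K_PZ\hat a-K_D\xi+K_I\eta,\\
\dot\eta&=-K_I\eta+u,\qquad
\dot{\hat a}=-Z^T(\alpha Z\hat a-\xi).
\end{aligned}
\end{equation}
We write $\tilde a=\hat a-a$.

\subsection{Dynamic compensator}

Theorem~4.1 of \cite{Wu} asserts local convergence to zero of $e$, $\xi$ and
\[
\tilde\eta=\eta-K_I^{-1}G(q^*)-H\xi,
\]
where $q^*$ is a desired posture. For a posture $q^*$ fixed in advance, this
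is false in general.

Take two-link arms in a vertical plane and any desired posture
$q^*\notin\Q$. Small translations of $x(q^*)$ are realized by postures
$q^\circ$ near $q^*$, whose first blocks fill a neighborhood of $q_1^*$.
Since $G_1$ is a nonconstant trigonometric polynomial, there are such
$q^\circ$ arbitrarily close to $q^*$ with $G(q^\circ)\ne G(q^*)$. The state
\[
q=q^\circ,\quad\xi=0,\quad\eta=K_I^{-1}G(q^\circ),\quad\hat a=a
\]
is an equilibrium at which $\tilde\eta$ is arbitrarily small but not zero.

We therefore compare the compensator with gravity at the current posture.
Put
\[
\zeta=K_I(\eta-H\xi)-G(q),\qquad X^2=Y^2+\|\zeta\|^2 .
\]
From $\frac{d}{dt}(H\xi)=u-G+C^T\xi$ we obtain
\begin{equation}\label{zeta}
\dot\zeta=-K_I\zeta-F\xi,\qquad
F=K_I^2H+K_IC^T+\frac{\partial G}{\partial q},
\end{equation}
and \eqref{momentum} holds with the additional torque
\begin{equation}\label{tau}
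\tau=\zeta+K_IH\xi-K_PZ\tilde a
\end{equation}
on its right side.

\subsection{Adaptive stabilization}

\begin{theorem}\label{thm-ad}
Consider \eqref{model}, \eqref{adaptive} under \textbf{P1}--\textbf{P3} and
Assumption~\ref{ass}. For every $K_I>0$ there is $K_{D,\min}$ with the
following property. For all $K_D>K_{D,\min}$, $K_P>0$ and $\alpha\ge0$,
there are $r,A,\lambda>0$, depending on these parameters, such that
$q(0)\in\K$ and $\|\tilde a(0)\|^2+X(0)^2\le r$ imply $q(t)\in\Omega$ and
\begin{equation}\label{ad-decay}
X(t)+\|\dot q(t)\|+\|\dot{\hat a}(t)\|\le A\,X(0)\exp(-\lambda t)
\end{equation}
for all $t\ge0$. In particular, $\hat a$ converges, $q$ converges to a
posture $q_\infty$ with the properties in Theorem~\ref{thm}, and
$\tilde\eta\to0$ for the choice $q^*=q_\infty$.
\end{theorem}

\begin{remark}
This is not the statement of \cite[Theorem~4.1]{Wu}. The posture $q^*$ is
selected by the trajectory, the initial compensator error is measured by
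$\zeta$, and we do not claim that $r$ is independent of the gains. On the
other hand, the convergence here is exponential.
\end{remark}

\textit{Proof of Theorem~\ref{thm-ad}:}
Let $\Lambda$ bound $\|I-F\|$ for $q\in\Omega$ and $\xi^TH\xi\le1$, and put
$K_{D,\min}=K_IM+\Lambda^2/(4K_I)$. Consider an initial time interval on
which
\begin{equation}\label{region}
q\in\Omega,\qquad X\le1,\qquad\|\tilde a\|\le\varepsilon,
\end{equation}
where $\varepsilon\in(0,1]$ is chosen below. The positive constants
$\mu,c_1,\dots,c_5$ depend neither on $\varepsilon$ nor on the solution.

By \eqref{zeta} and \eqref{tau},
\begin{align*}
\tfrac12\tfrac{d}{dt}X^2={}&-\xi^T(K_DI-K_IH)\xi-K_I\|\zeta\|^2\\
&+\zeta^T(I-F)\xi-K_P\xi^TZ\tilde a .
\end{align*}
The first three terms are uniformly negative definite in $(\xi,\zeta)$,
because $K_D>K_{D,\min}$. On $\Omega$, $\|Z\|$ is at most a constant times
$\|e\|$. With $v^2=\|\xi\|^2+\|\zeta\|^2$, it follows that
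\[
\tfrac{d}{dt}X^2\le-\mu v^2+c_1\varepsilon X^2,\qquad
\|\tau\|\le c_1(v+\varepsilon X).
\]
Put $t_j=2j/\omega$ and $X_j=X(t_j)$. Gr\"onwall's inequality gives
$X\le c_2X_j$ on $[t_j,t_{j+1}]$ for as long as \eqref{region} holds. On a
complete window, let $D_j=\int_{t_j}^{t_{j+1}}v^2dt$. Then, for every $s$ in
the window,
\begin{align*}
\mu D_j&\le X_j^2-X_{j+1}^2+c_3\varepsilon X_j^2,\\
X_{j+1}^2&\le X(s)^2+c_3\varepsilon X_j^2 .
\end{align*}
The torque $\tau$ adds $\int\varphi\tau\,dt$ to the right side of
\eqref{impulse}, and hence at most $\int\|\tau\|\,dt$ to that of
\eqref{force}. At a point $s$ where $v$ is smallest, this estimate,
\eqref{M} and the Cauchy--Schwarz inequality give
\[
X(s)^2\le c_4(D_j+\varepsilon X_j^2).
\]
Combining the last three inequalities, we obtain
\[
(c_4/\mu+1)X_{j+1}^2\le(c_4/\mu+c_5\varepsilon)X_j^2 .
\]
Fix $\varepsilon$ with $c_5\varepsilon<1$. Then $X_j$ decays geometrically.
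Under \eqref{region}, $\|\dot q\|+\|\dot{\hat a}\|$ is at most a constant
times $X$. Hence \eqref{ad-decay} holds for as long as \eqref{region} does,
and during that time $q$ and $\hat a$ move by at most $AX(0)/\lambda$.

Choose $r$ so small that $\sqrt r\le\min\{\omega\sigma,\varepsilon/2\}$ and
$A\sqrt r<\min\{1,\lambda\delta,\lambda\varepsilon/2\}$. By \eqref{sigma},
the solution starts inside the compact region \eqref{region} and cannot
reach its boundary. So it exists and satisfies \eqref{ad-decay} for all
$t\ge0$. The limits exist by integration, and
$K_I\tilde\eta=\zeta+G(q)-G(q_\infty)\to0$.
\eproof

\section{Further Discussion}\label{sec-disc}

A proof by a modified energy has to choose a cross term and its weight,
compare the new function with the energy, differentiate it, and absorb the
indefinite terms. Confinement to the region where these estimates hold must
then be established as well. In Section~\ref{sec-grad}, the only computation
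with the dynamics beyond the two balances is \eqref{impulse}. Every term on
its right side is a bounded matrix times $\xi$, so nothing has to be
absorbed and no condition on the gains arises. Decay and confinement are
both read from \eqref{key}.

Linearization provides a neighborhood for each fixed pair of gains. The
statement of \cite[Theorem~3.1]{Wu} asks for one $r$ that serves an
unbounded set of gains, which would require a further argument. Here the
uniformity comes from the window length $2/\sqrt{K_P}$, which makes $\theta$
increasing in both gains.

We have not optimized the constants. Nevertheless, for $K_P,K_D\ge1$ the
exponent in \eqref{decay} is of order $\min\{K_D,K_P/K_D\}$. This is also
the order of the exact decay rate of the scalar oscillator
$\ddot y+K_D\dot y+K_Py=0$.

\section{Conclusion}\label{sec-con}

We have proved the local exponential stability theorem of \cite{Wu} for
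manipulators with known parameters by comparing the physical energy with the
distance traveled by the joints. The proof covers distance-based and
displacement-based control, redundant arms and all positive gains. With one
additional torque in the momentum balance, it also gives a corrected local
result for the adaptive controller with sufficiently large damping.

\end{document}
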